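# The Price Set Governs Low-Rank Dynamic Pricing: Cotype and a $T^{4/5}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Mueller, Syrgkanis and Taddy price $N$ products under an adversarial demand model of rank $d$ with latent features. Their regret bound has order $T^{3/4}$, with an instance-dependent factor and no explicit dependence on $N$. It assumes that the feasible prices form a Euclidean ball. We determine which convex price sets allow regret that is essentially independent of $N$, and at what rate. The answer is given by the cotype 2 constant $K$ of the norm dual to the price set. On every price set, rank two already forces linear regret for order $K^2/\log^2N$ rounds. Conversely, one algorithm has regret $(KT)^{4/5}\,\mathrm{poly}(d,\log NT)$ on every price set, with no signal-to-noise condition. Both exponents are optimal. In particular, $T^{4/5}$ is unavoidable on some sets that lie within one percent of the ball.

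## 1 Introduction

A seller posts a price vector $p_t$ from a set $\mathcal S\subset\mathbb R^N$ in each round $t=1,\dots,T$, and then sees the demands

$$q_t=c_t-B_tp_t+\epsilon_t,\qquad c_t=Uz_t,\qquad B_t=UV_tU^\top. \tag{1}$$

This is the low-rank model of Mueller, Syrgkanis and Taddy (2019). The feature matrix $U\in\mathbb R^{N\times d}$ has rank $d$ and is hidden from the seller. An adversary fixes the vectors $z_t$ and the possibly asymmetric matrices $V_t$ before play begins, and $\epsilon_t$ is noise. Expected revenue in round $t$ is $r_t(p)=\langle p,c_t-B_tp\rangle$, and the seller's *regret* is

$$\max_{p\in\mathcal S}\ \mathbb E\sum_{t=1}^T\big[r_t(p)-r_t(p_t)\big].$$

Mueller et al. pose the problem for a general convex $\mathcal S$. For latent features they specialize to a centered Euclidean ball, which they present as a simplification. Their Theorem 3 bounds the regret by $O(Qd\,T^{3/4})$. The factor $Q$ depends on the singular values of a matrix of averaged demands, and the assumptions of that theorem do not bound it.

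The shape of $\mathcal S$ turns out to matter. A seller who does not know $U$ must search for it with price experiments, and $\mathcal S$ decides which experiments are possible and what they cost. We measure this by a classical invariant $K=K(\mathcal S)$, defined in §3, and prove three results.

- Every price set has regret at least $c\min\{T,K\sqrt T/\log N\}$ (Theorem 1).
- For each $K\ge2$, some price set has regret at least $c\min\{T,(KT)^{4/5}\}$. The exponent $4/5$ persists arbitrarily close to the ball (Theorem 2).
- Every price set has regret at most $(KT)^{4/5}\,\mathrm{poly}(d,\log NT)$ (Theorem 3).

Proofs are in Appendix A. We write $c,C$ for positive universal constants and assume $N,T\ge2$.

## 2 Related Work

The closest work is Mueller et al. (2019). Sethuraman and Lakshminarayanan (2026) obtain $\tilde O(\sqrt d\,T^{3/4})$ regret in a related model with box constraints, but their features are observed. Keskin et al. (2021) study large product networks, with guarantees that grow with the number of products. We know of no published study of how the price set affects the latent-feature problem.

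Geometry has a known role in neighboring problems. Martingale type governs online linear optimization (Srebro et al., 2011). Type 2 and dual cotype 2 govern the approximability of quadratic maximization over a convex body (Bhattiprolu et al., 2021). Shamir (2015) showed that simple modifications of the ball change the dimension dependence of linear bandits. Our Theorem 2 shares his device of masking a signal with one noisy coordinate. It also uses the idea of uninformative prices (Broder and Rusmevichientong, 2012).

Our algorithm adapts the noisy power method (Hardt and Price, 2014) to general norms and changing matrices. It borrows staged exploration and barycentric spanners from Awerbuch and Kleinberg (2008), restarts on a growing subspace from Hazan et al. (2016), and random Tverberg partitions from Soberón (2018). Lemma 1 is a separation argument in the style of the factorization theorems of Maurey and Pisier. Lemma A.1 is a Dvoretzky–Rogers selection of the kind used in the theory of weak cotype (Pisier, 1989).

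## 3 Low Rank Demand on a Convex Price Set

Let $\mathcal S$ be a convex body that contains the origin, possibly on its boundary. Let $\|\cdot\|$ be the norm with unit ball $\bar{\mathcal S}=\mathrm{conv}(\mathcal S\cup-\mathcal S)$. Its dual norm,

$$\|q\|_*=\max_{p\in\mathcal S}|\langle p,q\rangle|,$$

is the largest effect that a demand vector $q$ can have on revenue. We assume that each term in (1) has effect at most one:

- **(A1)** $\|c_t\|_*\le1$.
- **(A2)** $\|B_tp\|_*\le\|p\|$ and $\langle p,B_tp\rangle\ge0$ for all $p$.
- **(A3)** The $\epsilon_t$ are independent, and $\mathbb Ee^{\langle p,\epsilon_t\rangle}\le e^{p^\top\Sigma p/2}$ for all $p$. The matrix $\Sigma$ is known, and $G\sim N(0,\Sigma)$ satisfies $\mathbb E\|G\|_*^2\le1$.

On the unit ball, (A1) and (A2) are the assumptions of Mueller et al. with unit constants. There (A3) allows independent coordinates of variance proxy $1/N$, the scaling used in the proof of their Theorem 3. Let $\mathcal R_d(\mathcal S,T)$ be the minimax regret under (A1)–(A3), for the worst $\Sigma$. It is nondecreasing in $d\le N$ and is at most $4T$.

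Throughout, $\gamma_1,\gamma_2,\dots$ are independent standard Gaussians. The *cotype 2 constant* $K=K(\mathcal S)$ is the least number such that

$$\sum_i\|u_i\|_*^2\le K^2\,\mathbb E\Big\|\sum_i\gamma_iu_i\Big\|_*^2\quad\text{for all finite families }(u_i). \tag{2}$$

It is large when many shocks, each significant alone, can be superposed with little effect on revenue. Here are three examples.

**Round sets.** Let $\mathcal B_2$ be the Euclidean unit ball. If $\varrho\mathcal B_2\subset\mathcal S\subset\mathcal B_2$, then $K\le1/\varrho$.

**Boxes.** For $[-1,1]^N$ the dual norm is $\ell_1$, and Minkowski's inequality gives $K\le\sqrt{\pi/2}$. For $[0,1]^N$ the dual norm is within a factor two of $\ell_1$, so $K\le\sqrt{2\pi}$.

**Boxes with a budget.** For $\{p\in[-1,1]^N:\|p\|_1\le k\}$, apply (2) to the indicators of disjoint groups of $k$ products. This gives $K^2\ge cN/(k\log N)$.

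## 4 Lower Bounds

Both constructions have one known feature and one hidden feature, with $V_t$ proportional to

$$\begin{pmatrix}1&-2\Delta\\0&\Delta^2\end{pmatrix}.$$

Its quadratic form is $(y-\Delta x)^2$, so revenue is concave. Pricing the hidden feature correctly gains order $\Delta$. Yet the demand along that feature, which would reveal its direction, has only order $\Delta^2$.

### 4.1 Price Sets with Large Cotype

**Theorem 1.** *For every $\mathcal S$ and $T$,*

$$\mathcal R_2(\mathcal S,T)\ge c\min\Big\{T,\ \frac{K\sqrt T}{\log N}\Big\}.$$

*When $K\ge C\log N$, this holds even for stationary demand with Gaussian noise.*

The proof extracts from (2) many candidates for the hidden feature. No feasible price probes more than a few of them strongly, and one admissible noise distribution masks them all. On a box with budget $k$, regret is therefore linear for order $N/(k\log^3N)$ rounds.

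### 4.2 Price Sets with an Uninformative Face

For $\varrho\in(0,1)$, put $a=(1+\varrho)/2$ and $w=\sqrt{1-a^2}$. Write prices as $(y,x)\in\mathbb R\times\mathbb R^{N-1}$, and define

$$\mathcal S_\varrho=\mathrm{conv}(\varrho\mathcal B_2\cup\mathcal F),\qquad \mathcal F=\{(y,x):|y|\le a,\ \|x\|_1\le w\}.$$

Then $\varrho\mathcal B_2\subset\mathcal S_\varrho\subset\mathcal B_2$.

**Theorem 2.** *If $N\ge C(T^2+\varrho^{-4})$, then*

$$\mathcal R_2(\mathcal S_\varrho,T)\ge c\min\Big\{(1-\varrho)T,\ (1-\varrho)^{2/5}(T/\varrho)^{4/5}\Big\}.$$

*The hard instances have orthonormal $U$, $\|z_t\|_2\le1$, a constant $V_t$ with $\|V_t\|_{\rm op}\le1$, and Gaussian noise with i.i.d. coordinates.*

The best prices lie on the face $y=a$. This face is an $\ell_1$ ball, within which the hidden feature cannot be found in time. Finding it by leaving the face costs order $(\varrho\Delta)^{-4}$, while ignoring it costs order $w\Delta T$. Balancing the two costs gives the bound.

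With $\varrho=0.99$, the theorem rules out any worst-case guarantee of order $T^{3/4}\,\mathrm{polylog}(NT)$ for sets within one percent of the ball.

## 5 Methods

We now match Theorem 2 on every price set. For a positive semidefinite matrix $M$, write $|v|_M^2=v^\top Mv$.

### 5.1 Turning Demands into Prices

The power method posts each observed demand vector as the next price. On a general set, we first need a conversion that preserves signals and sends noise to nearly feasible prices. This is the only step that uses cotype.

**Lemma 1.** *There is a symmetric $M$ such that $|q|_M\ge\|q\|_*$ for all $q$ and $(\mathbb E\|MG\|^2)^{1/2}\le\kappa$, where $\kappa=CK^2\log N\ge1$.*

The converted signal may still be far from feasible. Also, the seller does not know which combination of its observations contains a new feature. The next lemma handles both problems. It gives a short list of *probes* that works for every signal $v$ whose noisy version $v+g$ lies in an observed subspace.

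**Lemma 2.** *Let $M$ be any positive definite matrix and $H(v)=\min_s\{\|s\|_*+|v-s|_M^2\}$. For each $k$-dimensional subspace $E$ and each $h>0$, there are $x_1,\dots,x_k\in\bar{\mathcal S}$ such that*

$$H(v)\le4|\langle v,Mg\rangle|+24k\sum_j|\langle v,x_j\rangle|$$

*whenever $v+g\in E$, $\|Mg\|\le1$ and $h\le H(v)\le2h$.*

If the new probes are no better than the old ones, the next lemma certifies that the directions not yet learned have little elasticity.

**Lemma 3.** *Let $B=UVU^\top$ satisfy $\langle p,Bp\rangle\ge0$ for all $p$, and let $U^\top Z$ have rank $d$. Suppose that $\langle\xi,v\rangle^2\le\lambda\|Z^\top v\|_2$ for all $v=BZa$ with $\|a\|_2=1$. Then $\langle\xi,B\xi\rangle\le d^2\lambda$.*

### 5.2 Pricing with Latent Features

Let $\beta=\lceil C_0d\log(NT)\rceil$ for a large universal $C_0$. Let $n$ be the power of two in $[(KT)^{4/5},2(KT)^{4/5})$. Divide time into $n$ *stages* of $\lfloor T/n\rfloor$ rounds, and post $0$ in the leftover rounds.

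The algorithm has at most $\beta^8$ experiment *slots*. In each stage, independently, it places the slots in distinct uniformly random rounds. If a stage has fewer than $\beta^8$ rounds, it instead posts $0$ throughout.

An *Auerbach system* for a $k$-dimensional space of demands is a basis $f_1,\dots,f_k$ with $\|f_j\|_*=1$, together with $w_1,\dots,w_k\in\bar{\mathcal S}$ such that $\langle f_j,w_l\rangle=\mathbf 1[j=l]$. One exists by Auerbach's lemma and the Hahn–Banach theorem. Using such a system for $\mathbb R^N$, and $M$ from Lemma 1, set

$$\Lambda_0=M\Sigma M/\kappa^2+N^{-2}\sum_{j=1}^Nw_jw_j^\top.$$

For each $b\in\{1,2,4,\dots,n\}$, a *scout* searches for features at time scale $b$. It owns $\beta^6$ slots and divides the stages into consecutive *blocks* of $b$ stages. Note that every point of $\bar{\mathcal S}$ is a difference of two feasible prices.

> **Algorithm 1: Scout$(b)$**
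>
> Set $\omega=\beta^9n/b$, $\nu=2\beta^2\kappa/\sqrt b$, $\Lambda=\Lambda_0$ and $\mathcal L=\{0\}$. In each block:
>
> 1. Draw independent $\zeta_1,\dots,\zeta_\beta\sim N(0,\Lambda/\omega^2)$, replacing any outside $\bar{\mathcal S}$ by $0$. Write $\zeta_j=\pi_j-\pi_{-j}$ with $\pi_{\pm j}\in\mathcal S$, and put $\pi_0=0$.
> 2. Give each slot an independent uniform *color* $j\in\{-\beta,\dots,\beta\}$. The slot posts $\pi_j$ in every stage of the block. Let $y_m$ be the average demand seen by slot $m$.
> 3. For each $m$ in turn, add $y_m$ to the subspace $\mathcal L$ if $\dim\mathcal L<\beta^2$ and the $\|\cdot\|_*$-distance from $y_m$ to $\mathcal L$ exceeds $\beta^4/\sqrt b$.
> 4. For $h=2^{-\beta},2^{1-\beta},\dots,2^\beta$, apply Lemma 2 with the matrix $M/\nu$ and $E=\mathrm{span}\{y_m\}$. Add $xx^\top$ to $\Lambda$ for every resulting probe $x$.

Let $\widehat{\mathcal U}$ be the sum of the scouts' subspaces at the start of the current stage. Its dimension $k$ is at most $\beta^3$. An *epoch* is a maximal run of stages in which $\widehat{\mathcal U}$ is constant. The pricing routine owns $2\beta^3+1$ slots.

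> **Algorithm 2: Pricing in one epoch**
>
> Take an Auerbach system $(f_j,w_j)$ for $\widehat{\mathcal U}$. Put $\Pi p=\sum_j\langle f_j,p\rangle w_j$, and write $w_j=w_j^+-w_j^-$ with $w_j^\pm\in\mathcal S$. Choose $\mathcal N\subset\mathcal S$ of size at most $(2n+1)^k$ such that each $p\in\mathcal S$ has some $p'\in\mathcal N$ with $\max_j|\langle f_j,p-p'\rangle|\le1/n$. Give the points of $\mathcal N$ equal weights. In each stage $i$:
>
> 1. Draw $p^{(i)}\in\mathcal N$ in proportion to the weights, and post it in all rounds without an experiment.
> 2. Use the slots to observe demands $q(0)$ and $q(w_j^\pm)$.
> 3. Multiply the weight of each $p$ by $\exp(\hat r_i(p)/\sqrt n)$, where
> $$\hat r_i(p)=\langle p,q(0)\rangle-\sum_j\langle f_j,p\rangle\,\langle\Pi p,\ q(w_j^-)-q(w_j^+)\rangle.$$

**Theorem 3.** *Under (A1)–(A3), this algorithm has regret at most $(Cd\log(NT))^C(KT)^{4/5}$.*

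In each block, a scout enlarges its subspace, or doubles $\det(U^\top\Lambda U)$, or has already learned all that matters for that block. The first two outcomes can occur only $\mathrm{poly}(d,\log NT)$ times, however the demand changes. The seller never needs to know which outcome occurred.

**Corollary 4.** *Let $2\le d\le N$.*

*(i) If $K\ge2$ and $N\ge C(T^2+K^4)$, then up to a factor $\mathrm{poly}(d,\log NT)$,*

$$\sup_{\mathcal S:\,K(\mathcal S)\le K}\mathcal R_d(\mathcal S,T)\ \asymp\ \min\{T,(KT)^{4/5}\}.$$

*(ii) Fix $d$ and price sets $\mathcal S_N\subset\mathbb R^N$. There is an $\alpha>0$ with $\mathcal R_d(\mathcal S_N,T)\le\mathrm{polylog}(N)\,T^{1-\alpha}$ for all $N,T$ if and only if $K(\mathcal S_N)\le\mathrm{polylog}(N)$.*

## 6 Discussion

Low rank alone does not remove the dependence on the number of products. Up to logarithms, it does so exactly when the dual norm of the price set has cotype 2. This includes the box of nonnegative prices and excludes boxes with a tight budget.

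The law $(KT)^{4/5}$ is tight over the class of sets with a given $K$. We have not determined the exponent for each individual set, and the box is the most interesting remaining case. Theorem 2 concerns catalogues that are large relative to the horizon, which any bound uniform in $N$ must cover. Our algorithm is not computationally efficient, we have not optimized its dependence on $d$, and its analysis needs an oblivious adversary.

## A Proofs and Auxiliary Results

For a matrix $A$ and a standard Gaussian vector $\gamma$, put $\ell(A)=(\mathbb E\|A\gamma\|^2)^{1/2}$, and define $\ell_*$ likewise with $\|\cdot\|_*$. Both are norms, and both are nondecreasing in $AA^\top$. Let $\mathcal U$ be the column span of $U$, and let $\mathcal P=\mathrm{conv}\{pp^\top:p\in\bar{\mathcal S}\}$. We use five known facts.

**(F1)** (Awerbuch and Kleinberg, 2008.) A compact set spanning a $k$-dimensional space contains a *barycentric spanner*: $k$ points of which every point in the set is a combination with coefficients in $[-1,1]$.

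**(F2)** (Kiefer and Wolfowitz, 1960.) For each $k$-dimensional subspace there is $P\in\mathcal P$ with $\|s\|_*^2\le k|s|_P^2$ on that subspace.

**(F3)** (Pisier's K-convexity bound; Pisier, 1989, Chapters 2–3.) Every $N\times N$ matrix $F$ satisfies $\ell(F)\le C\log N\cdot\max\{\mathrm{tr}(F^\top W):\ell_*(W)\le1\}$.

**(F4)** (Talagrand's comparison; Vershynin, 2018, §8.6.) Suppose $\mathbb Ee^{\langle p,g\rangle}\le e^{p^\top\Gamma p/2}$ for all $p$, and let $G'\sim N(0,\Gamma)$. For any seminorm $\phi$ and $t\ge1$, we have $\phi(g)\le Ct(\mathbb E\phi(G')^2)^{1/2}$ with probability at least $1-2e^{-t^2}$.

**(F5)** (Matoušek, 2002.) Any $R$ points in $\mathbb R^D$, counted with multiplicity, have a *centerpoint*: every closed halfspace containing it contains at least $R/(D+1)$ of them. Halfspaces cut out at most $(R+1)^{D+1}$ subsets of the points.

### A.1 Proof of Theorem 1

**Lemma A.1.** *Let $k=K/(2\log_2N+6)$. There are linearly independent $u_1,\dots,u_m$ with*

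$$\|u_j\|_*\ge\tfrac12,\qquad \sum_j\langle u_j,p\rangle^2\le1\ \text{ for } p\in\mathcal S,\qquad \mathbb E\Big\|\sum_j\gamma_ju_j\Big\|_*^2\le\frac m{k^2}.$$

*In particular, $m\ge k^2/4$.*

*Proof.* By the definition of $K$, some matrix $A$ has $\ell_*(A)=1$ and $\sum_l\|Ae_l\|_*^2\ge K^2/4$. Choose an orthonormal basis $f_1,f_2,\dots$ of $(\ker A)^\perp$ greedily, so that $f_j$ maximizes $\alpha_j=\|Af_j\|_*$ among unit vectors orthogonal to its predecessors.

Put $\theta_i=2^{-i}\alpha_1$ for $i\ge0$. Let group $i$ consist of the $m_i\le N$ basis vectors with $\alpha_j\in(\theta_i/2,\theta_i]$, and let $P_i$ project onto their span. By the greedy choice, $\|Ax\|_*\le\theta_i\|x\|_2$ on this span. Hence

$$K/2\le\sum_i\Big(\sum_l\|AP_ie_l\|_*^2\Big)^{1/2}\le\sum_i\theta_i\sqrt{m_i}.$$

The terms with $i>\log_2N$ sum to at most $2\alpha_1$, which is at most twice the term $i=0$. So some group has $\theta_i\sqrt{m_i}\ge k$. Take the vectors $Af_j/\theta_i$ from that group. The first property holds by the definition of the group. The second is dual to the bound $\|Ax\|_*\le\theta_i\|x\|_2$. The third follows from $\ell_*(AP_i)\le1$. ∎

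Suppose first that $k$ is below a large universal constant. It then suffices to show regret $c\sqrt T$. Take $B_t=0$ and $c_t=\pm u$ with independent random signs, where $\|u\|_*=1$. The seller earns zero on average. The better of $0$ and a price with $|\langle u,p\rangle|=1$ earns at least $c\sqrt T$ on average.

From now on $k$, and hence $m$, is large.

**Instances.** After changing signs of the $u_j$, choose $p^j\in\mathcal S$ with $\langle u_j,p^j\rangle=1/2$. Let $\mathcal J$ be the set of $j\ge2$ with $|\langle u_j,p^1\rangle|\le1/24$. Then $|\mathcal J|\ge m-577\ge m/2$. For $j\in\mathcal J$ and $\Delta\in(0,1]$, instance $j$ is

$$c_t=\frac{u_1}{16},\qquad B_t=\frac14\big(u_1u_1^\top-2\Delta u_1u_j^\top+\Delta^2u_ju_j^\top\big),\qquad \epsilon_t\sim\frac12\Big(\gamma_1u_1+\frac k{\sqrt m}\sum_{l\ge2}\gamma_lu_l\Big).$$

Lemma A.1 gives (A1)–(A3).

**Revenue.** Write $y=\langle u_1,p\rangle$ and $x_j=\langle u_j,p\rangle$. The revenue satisfies

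$$\frac y{16}-\frac{(y-\Delta x_j)^2}4\le\frac1{256}+\frac{\Delta x_j}{16}.$$

For some $\alpha\in[1/8,3/8]$, the feasible price $\alpha p^1+p^j/16$ has $y=1/8$. It also has $x_j\in[1/64,3/64]$, so its revenue is at least $1/256+\Delta/2048$. The regret in a round is therefore at least $\frac\Delta{16}(\frac1{128}-x_j)$.

**Information.** Let $\mathbb P_j$ be the law of the history in instance $j$, and let $\mathbb P_0$ be its law when $\Delta=0$. The mean demands differ by $\frac\Delta2x_ju_1-\frac{\Delta^2}4x_ju_j$. Since the $u_l$ are linearly independent, one round contributes divergence

$$\frac{x_j^2}2\Big(\Delta^2+\frac{\Delta^4m}{4k^2}\Big)\le\frac{3\Delta^2m}{k^2}\,x_j^2.$$

As $\sum_jx_j^2\le1$, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ over $\mathcal J$ is at most $6\Delta^2T/k^2$. Let $\bar x_j\in[-1,1]$ be the time average of $x_j$. On every history, its average over $\mathcal J$ is at most $\sqrt{2/m}$. By Pinsker's inequality,

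$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathbb E_j\bar x_j\le\sqrt{2/m}+\frac{2\Delta\sqrt{3T}}k\le\frac1{256}$$

when $\Delta=\min\{1,ck/\sqrt T\}$. So some instance has regret at least $\Delta T/4096$. ∎

### A.2 Proof of Theorem 2

Let $m=N-1$ and number the coordinates $0,\dots,m$. Set

$$\sigma=\frac1{2\varrho\sqrt N},\qquad\Delta=\min\Big\{\frac w{64},\ \frac12(\varrho^4wT)^{-1/5}\Big\}.$$

**Instances.** For $j\in\{1,\dots,m\}$, take $U=[e_0,e_j]$ and

$$c_t=\eta_te_0,\qquad B_t=\frac18\big(e_0e_0^\top-2\Delta e_0e_j^\top+\Delta^2e_je_j^\top\big),\qquad\epsilon_t\sim N(0,\sigma^2I),$$

where the $\eta_t$ are independent and uniform on $[1/2,1]$. Conditions (A1) and (A2) hold because $\mathcal S_\varrho\subset\mathcal B_2$. Since $\|q\|_*\le\max\{\varrho\|q\|_2,2\|q\|_\infty\}$,

$$\mathbb E\|\epsilon_t\|_*^2\le\tfrac14+C\sigma^2\log N\le1,$$

which is (A3). It suffices to bound from below the regret averaged over $j$ and $(\eta_t)$.

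**Geometry.** We claim that each $(y,x)\in\mathcal S_\varrho$ admits a decomposition

$$x=x'+x'',\qquad\|x'\|_1\le w,\qquad\|x''\|_2^2\le4\varrho^2(a-y). \tag{3}$$

The points that admit one form a convex set, and this set contains $\mathcal F$. For a point of $\varrho\mathcal B_2$, write $y=\varrho\tau$ and take $x'=0$. Then $\|x\|_2^2\le\varrho^2(1-\tau^2)$. Also $a-y\ge\frac12\min\{1,1-\tau\}\ge(1-\tau^2)/4$. This proves the claim. Fix one decomposition for each price.

**Revenue.** Averaged over $\eta_t$, the revenue is $F(y,x_j)=\frac34y-\frac18(y-\Delta x_j)^2$. We have $\partial_yF\ge1/4$ on $[-1,1]^2$. Moreover, $F(a,\cdot)$ is concave, with slope $\Delta'\in[\Delta/16,\Delta/4]$ at $w$. Comparing with the feasible price $ae_0+we_j$ gives

$$F(a,w)-F(y,x_j)\ge\frac{a-y}4+\Delta'(w-x_j)\ge\frac{a-y}8+\frac\Delta{16}(w-x_j')-\frac{\Delta^2}2. \tag{4}$$

The last step uses (3), which gives $\Delta'x_j''\le\frac\Delta2\sqrt{a-y}\le\frac{a-y}8+\frac{\Delta^2}2$. Define the event

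$$\mathcal E_j=\Big\{\sum_t(a-y_t)\le w\Delta T\ \text{ and }\ \sum_tx'_{t,j}\ge wT/2\Big\}.$$

The first two terms on the right of (4) are nonnegative. Outside $\mathcal E_j$, their sum over time is at least $w\Delta T/32$. We show below that $\mathcal E_j$ has probability at most $1/2$ in instance $j$, on average over $j$. The average regret is then at least

$$w\Delta T/64-\Delta^2T/2\ge w\Delta T/128.$$

Since $w^2\ge(1-\varrho)/2$, this proves the theorem.

**Information.** Modify the seller so that it switches permanently to the price $ae_0$ just before $\sum_t(a-y_t)$ would exceed $w\Delta T$. This changes nothing on $\mathcal E_j$. Consider three laws for the history of the modified seller:

- $\mathbb P_j$ is the law in instance $j$.
- $\mathbb P_0$ is the law when $B_t=e_0e_0^\top/8$.
- $\widetilde{\mathbb P}_j$ is as $\mathbb P_0$, except that $-\frac{\Delta^2}8x''_{t,j}e_j$ is added to each demand.

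By (3) and $N\le2m$,

$$\frac1m\sum_j\mathrm{KL}(\mathbb P_0\|\widetilde{\mathbb P}_j)=\frac{\Delta^4}{128\sigma^2m}\,\mathbb E_0\sum_t\|x_t''\|_2^2\le\frac{\varrho^4w\Delta^5T}4\le\frac1{128}.$$

So the average total variation distance between $\mathbb P_0$ and $\widetilde{\mathbb P}_j$ is at most $1/16$.

Given the price, the demands under $\mathbb P_j$ and $\widetilde{\mathbb P}_j$ differ by two shifts. One is a shift of $\Delta x_{t,j}/4$ in the uniform variable $\eta_t$. The other has size $\Delta^2|x'_{t,j}|/8$ and acts on a Gaussian of variance $\sigma^2$. The total variation distance between the two demand laws is thus at most

$$\delta_{t,j}=|x_{t,j}|+|x'_{t,j}|/(w\sigma).$$

Let $\mathcal H_j=\{\sum_t\delta_{t,j}>1/10\}$. Since $\sigma\le1$, the event $\mathcal E_j$ implies $\mathcal H_j$.

Couple $\mathbb P_j$ and $\widetilde{\mathbb P}_j$ optimally, round by round, using the same internal randomness for the seller. With probability at least $9/10$, the histories agree in all rounds before the running sum of $\delta_{t,j}$ first exceeds $1/10$. In that case the price that causes the excess, if there is one, is also the same in both. Hence $\mathbb P_j(\mathcal H_j)\le\widetilde{\mathbb P}_j(\mathcal H_j)+1/10$.

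Finally, on every history,

$$\frac1m\sum_j\delta_{t,j}\le\frac1{\sqrt m}+\frac1{m\sigma}\le\frac4{\sqrt m}.$$

So the fraction of the events $\mathcal H_j$ that occur is at most $40T/\sqrt m\le1/10$. Applying this under $\mathbb P_0$, the average of $\mathbb P_j(\mathcal H_j)$ is at most $1/10+1/16+1/10<1/2$. ∎

### A.3 Proof of Lemma 1

Let $A=\Sigma^{1/2}$, so that $\ell_*(A)\le1$. Consider two compact convex sets of symmetric matrices:

$$\mathcal C=\{\tfrac12(WA+AW^\top):\ell_*(W)\le1\},\qquad\mathcal D=\mathrm{conv}\{uu^\top:\|u\|_*^2=2K^2\}.$$

If they met, there would be vectors with $\sum_i\|u_i\|_*^2=2K^2$ and

$$\sum_iu_iu_i^\top=\tfrac12(WA+AW^\top)\preceq\tfrac14(W+A)(W+A)^\top.$$

Then (2) would give $2K^2\le K^2\ell_*(\frac{W+A}2)^2\le K^2$, which is false.

So some symmetric $M$ satisfies $\max_{X\in\mathcal C}\mathrm{tr}(MX)<\min_{X\in\mathcal D}\mathrm{tr}(MX)$. The minimum is positive because $0\in\mathcal C$. Scale $M$ so that the minimum equals $2K^2$. Then $u^\top Mu\ge\|u\|_*^2$ for all $u$. Also $\mathrm{tr}((MA)^\top W)\le2K^2$ whenever $\ell_*(W)\le1$. By (F3), $\ell(MA)\le CK^2\log N$. ∎

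### A.4 Proof of Lemma 2

If $k=0$, then $v=-g$ and $H(v)\le|v|_M^2=|\langle v,Mg\rangle|$. Assume $k\ge1$ and put $\tau=2k/h$.

**A fixed point.** For $P\in\mathcal P$, let $J_P=(M+\tau P)^{-1}M$ and

$$\Phi(P)=\{P'\in\mathcal P:\ \|J_Py\|_*^2\le k|J_Py|_{P'}^2\ \text{ for all }y\in E\}.$$

This set is convex, and it is nonempty by (F2). The map $\Phi$ has a closed graph, so Kakutani's theorem gives some $P\in\Phi(P)$. For $y\in E$, define

$$s=J_Py,\qquad x(y)=\tau Ps=M(y-s),\qquad\rho=\tau|s|_P.$$

The map $y\mapsto x(y)$ is linear. Since $|q|_P\le\|q\|_*$ for all $q$, the Cauchy–Schwarz inequality gives $\|x(y)\|\le\rho$.

Let $\mathcal A$ be the set of $y\in E$ that can be written as $v+g$ with $\|Mg\|\le1$ and $H(v)\le2h$. It is compact and spans $E$. For such a decomposition, put $e=v-s$. Then $Me=x(y)-Mg$, and so

$$\langle v,x(y)-Mg\rangle=|e|_M^2+\tau|s|_P^2-\langle s,Mg\rangle\ge|e|_M^2+\tau|s|_P^2-\|s\|_*. \tag{5}$$

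**Feasibility.** Let $s_0$ attain the minimum in $H(v)$. The left side of (5) equals $\langle s_0,Me\rangle+\langle v-s_0,Me\rangle$, which is at most

$$\|s_0\|_*(\rho+1)+\tfrac14|v-s_0|_M^2+|e|_M^2\le2h(\rho+1)+|e|_M^2.$$

Combine this with (5), use $\|s\|_*\le\sqrt k|s|_P$, and multiply by $\tau$. We get $\rho^2-\sqrt k\rho\le4k(\rho+1)$, so $\rho\le6k$. Thus $x(y)/(6k)\in\bar{\mathcal S}$ for all $y\in\mathcal A$.

**Correlation.** We have $\tau|s|_P^2\ge2\|s\|_*^2/h\ge2\|s\|_*-h/2$. So (5) gives

$$\langle v,x(y)-Mg\rangle\ge|e|_M^2+\|s\|_*-h/2\ge H(v)-h/2.$$

When $H(v)\ge h$, this is at least $H(v)/2$. Take a barycentric spanner $y_1,\dots,y_k$ of $\mathcal A$, and set $x_j=x(y_j)/(6k)$. By linearity, $|\langle v,x(y)\rangle|\le6k\sum_j|\langle v,x_j\rangle|$, and the lemma follows. ∎

### A.5 Proof of Lemma 3

Take a singular value decomposition $A=Z^\top BZ=\sum_i\mu_il_ia_i^\top$, with at most $d$ terms and all $\mu_i>0$. Choose $x$ with $U^\top Zx=U^\top\xi$. Then $\langle\xi,B\xi\rangle=x^\top Ax$. For $v=BZa_i$, we have $\langle\xi,v\rangle=\mu_i\langle x,l_i\rangle$ and $\|Z^\top v\|_2=\mu_i$. The hypothesis therefore gives $\mu_i\langle x,l_i\rangle^2\le\lambda$.

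The quadratic form of $A$ is nonnegative, so its square root is a seminorm. This seminorm vanishes on vectors orthogonal to all the $l_i$, and it is at most $\sqrt{\mu_i}$ at $l_i$. Hence

$$\sqrt{x^\top Ax}\le\sum_i|\langle x,l_i\rangle|\sqrt{\mu_i}\le d\sqrt\lambda.\qquad∎$$

### A.6 Proof of Theorem 3

Write $X\lesssim Y$ for $X\le\beta^CY$. If $\lfloor T/n\rfloor<\beta^8$, the regret is at most $4T\lesssim n$, as required. Assume otherwise.

Let $\bar c_i,\bar B_i,\bar r_i$ be the averages of $c_t,B_t,r_t$ over stage $i$. Let $c_I,B_I$ be the averages over a block $I$.

A scout adds at most $3\beta^7$ probes per block. By the triangle inequality, $\ell(\Lambda^{1/2})\le2+3\beta^7n/b\le\omega/\beta$ at all times. The Auerbach system in $\Lambda_0$ satisfies $\|v\|_*\le\sum_j|\langle v,w_j\rangle|$. Together these give

$$N^{-2}\|v\|_*\le|v|_{\Lambda_0}\le|v|_\Lambda\le\omega\|v\|_*. \tag{6}$$

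Fix a block $I$ of $b$ stages. Let $\Lambda$ be its scout's matrix at the start of the block, and put $Z=[\zeta_1,\dots,\zeta_\beta]$. A slot $m$ of color $j$ observes

$$y_m=c^{(m)}-B^{(m)}\pi_j+g_m,$$

where $c^{(m)},B^{(m)},g_m$ are the averages of $c_t,B_t,\epsilon_t$ over the slot's $b$ rounds.

**Lemma A.2.** *With probability at least $1-1/T$, the following hold for all blocks and slots.*

1. *$\|g_m\|_*\le\beta/\sqrt b$ and $\|Mg_m\|\le\beta\kappa/\sqrt b$. Also $|\langle v,Mg_m\rangle|\le\beta^2\kappa|v|_{\Lambda_0}/\sqrt b$ for all $v\in\mathcal U$.*
2. *No $\zeta_j$ is replaced, and $\|Z^\top v\|_2\ge|v|_\Lambda/\omega$ for all $v\in\mathcal U$.*
3. *$\|c^{(m)}-c_I\|_*\le\beta^3/\sqrt b$, and $\|(B^{(m)}-B_I)p\|_*\le\beta^3/\sqrt b$ for all $p\in\bar{\mathcal S}$.*
4. *Some pair $(c^\circ,B^\circ)$ lies, for every color, in the convex hull of the pairs $(c^{(m)},B^{(m)})$ of that color.*

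*Proof.* For item 1, apply (F4) with $\Gamma=\Sigma/b$ and $t=c\beta$ to three seminorms. The first two are controlled by (A3) and Lemma 1. The third is $\phi(g)=\max\{\langle v,Mg\rangle:v\in\mathcal U,\ |v|_{\Lambda_0}\le1\}$. It satisfies $\mathbb E\phi(G)^2\le d\kappa^2$, because $M\Sigma M\preceq\kappa^2\Lambda_0$.

For item 2, condition on the past. The first claim follows from (F4) and $\ell(\Lambda^{1/2})\le\omega/\beta$. The second says that a $\beta\times d$ standard Gaussian matrix has least singular value at least one. This fails with probability at most $e^{-c\beta}$.

For item 3, take an Auerbach system for $\mathcal U$. Then

$$c_t=\sum_j\langle c_t,w_j\rangle f_j,\qquad B_t=\sum_{j,l}\langle w_j,B_tw_l\rangle f_jf_l^\top,$$

with all coefficients in $[-1,1]$. A slot's rounds are independent and uniform within their stages. By Hoeffding's inequality, each averaged coefficient is within $\sqrt{\beta/b}$ of its mean, except with probability $2e^{-\beta/2}$. Sum over the at most $d^2$ coefficients.

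For item 4, condition on the positions of the slots. The adversary is oblivious, so this fixes $\beta^6$ pairs in a space of dimension $d^2+d<\beta^2$, independently of the colors. Let $(c^\circ,B^\circ)$ be their centerpoint. If it lies outside the convex hull of some color, then a halfspace containing at least $\beta^4$ of the pairs misses that color. By (F5), this has probability at most

$$(\beta^6+1)^{\beta^2}\cdot3\beta\,e^{-\beta^3/3}\le e^{-\beta}.$$

There are at most $2T$ blocks. The total failure probability is at most $CT\beta^8e^{-c\beta}$, which is below $1/T$ when $C_0$ is large. ∎

Call a block *quiet* if $\mathcal L$ does not grow in it and every probe $x$ it produces satisfies $|\langle v,x\rangle|\le|v|_\Lambda$ for all $v\in\mathcal U$. The next two lemmas assume the event of Lemma A.2.

**Lemma A.3.** *Every scout has $\dim\mathcal L<\beta^2$ throughout. The total number of blocks that are not quiet is $\lesssim1$.*

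*Proof.* Suppose a scout adds $\beta^2$ vectors to $\mathcal L$. The sums over two distinct subsets of these vectors are more than $\beta^4/\sqrt b$ apart: consider the latest vector that belongs to exactly one subset. Now remove the noise from each vector. The subset sums then lie in a ball of radius $2\beta^2$ in $\mathcal U$, and they remain at least $(\beta^4-\beta^3)/\sqrt b\ge T^{-1/2}$ apart. Comparing volumes gives

$$2^{\beta^2}\le(1+4\beta^2\sqrt T)^d,$$

which is false when $C_0$ is large.

If a probe has $|\langle v,x\rangle|>|v|_\Lambda$ for some $v\in\mathcal U$, then adding $xx^\top$ at least doubles $\det(U^\top\Lambda U)$. By (6), this happens in at most $2d\log_2(\omega N^2)$ blocks per scout. There are $1+\log_2n$ scouts. ∎

**Lemma A.4.** *If $I$ is quiet and $\xi\in\bar{\mathcal S}$ is orthogonal to $\mathcal L$, then*

$$|\langle\xi,c_I\rangle|\lesssim b^{-1/2}\qquad\text{and}\qquad\langle\xi,B_I\xi\rangle\lesssim K^2n\,b^{-3/2}.$$

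*Proof.* Items 1–4 below refer to Lemma A.2. Since $\mathcal L$ neither grows nor reaches its cap, each $y_m$ is within $\beta^4/\sqrt b$ of $\mathcal L$. Thus

$$|\langle\xi,y_m-g_m\rangle|\le2\beta^4/\sqrt b. \tag{7}$$

By item 4, some slot has color $0$. Applying (7) and item 3 to that slot proves the first claim.

For the second claim, let $v=B^\circ Za$ with $\|a\|_2=1$. We have

$$B^\circ\zeta_j=(c^\circ-B^\circ\pi_{-j})-(c^\circ-B^\circ\pi_j).$$

By item 4, each bracket is a convex combination of the vectors $y_m-g_m$. Therefore $v=\sum_m\alpha_m(y_m-g_m)$ with $\|\alpha\|_1\le2\beta$. Put $g=\sum_m\alpha_mg_m$. Then $v+g\in E$, and item 1 and (7) give

$$\|(M/\nu)g\|\le1,\qquad|\langle v,(M/\nu)g\rangle|\le\beta|v|_\Lambda,\qquad|\langle\xi,v\rangle|\lesssim\nu. \tag{8}$$

Set $\psi(v)=\min\{\|v\|_*,\|v\|_*^2/\nu\}$. We claim that

$$\psi(v)\lesssim|v|_\Lambda. \tag{9}$$

If $\|v\|_*\le\nu/N^2$, this follows from (6). Otherwise, let $H$ be the function in Lemma 2 for the matrix $M/\nu$. For any $s$, either $\|s\|_*$ or $\|v-s\|_*$ is at least $\|v\|_*/2$. So Lemma 1 gives

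$$H(v)\ge\psi(v)/4\ge\nu/(4N^4)\ge2^{-\beta}.$$

Also $H(v)\le\|v\|_*\le\beta$. Hence $h\le H(v)\le2h$ for one of the scales $h$ in step 4 of Algorithm 1. Lemma 2, together with (8) and quietness, gives $H(v)\lesssim|v|_\Lambda$. This proves (9).

Now $|\langle\xi,v\rangle|\le\|v\|_*$. Combining this with (8), (9) and item 2,

$$\langle\xi,v\rangle^2\lesssim\nu\psi(v)\lesssim\nu\omega\|Z^\top v\|_2.$$

The matrix $B^\circ$ is a convex combination of the $B_t$, and $U^\top Z$ has rank $d$ by item 2. Lemma 3 gives $\langle\xi,B^\circ\xi\rangle\lesssim\nu\omega\lesssim K^2nb^{-3/2}$. By item 3, replacing $B^\circ$ with $B_I$ adds at most $\beta^3/\sqrt b$. ∎

**The directions not learned.** For an epoch, let $\Xi=\bar{\mathcal S}\cap\widehat{\mathcal U}^\perp$. For a stage $i$ in that epoch, define the seminorm $\phi_i(p)=\langle p,\bar B_ip\rangle^{1/2}$, and put $\lambda_i=\max_{\xi\in\Xi}\phi_i(\xi)$. Let

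$$\mathcal W=\sum_{i=1}^n\lambda_i+\sum_{\text{epochs}}\ \max_{\xi\in\Xi}\Big|\sum_{i\in\text{epoch}}\langle\xi,\bar c_i\rangle\Big|.$$

We claim that

$$\mathbb E\,\mathcal W\lesssim Kn^{3/4}. \tag{10}$$

Since $\mathcal W\le2n$ always, we may assume the event of Lemma A.2. There are at most $\beta^3+1$ epochs, and each is a disjoint union of at most $2\log_2n+2$ blocks. Repeatedly split into halves any of these blocks that is not quiet and has more than one stage. Each split uses a different non-quiet block. By Lemma A.3, we end with a partition of the stages into $\lesssim1$ blocks. Each lies within an epoch, and each is quiet or is a single stage.

A single stage contributes at most $2$ to $\mathcal W$. By Lemma A.4, a quiet block $I$ of $b$ stages contributes $\lesssim\sqrt b$ to the second sum. For the first sum, choose at most $d$ points $\xi_j\in\Xi$ whose images form a barycentric spanner of $U^\top\Xi$. Since $\phi_i(p)$ depends only on $U^\top p$, we have $\lambda_i\le\sum_j\phi_i(\xi_j)$. The Cauchy–Schwarz inequality and Lemma A.4 give

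$$\sum_{i\in I}\lambda_i\le b\sum_j\langle\xi_j,B_I\xi_j\rangle^{1/2}\lesssim K\sqrt n\,b^{1/4}\le Kn^{3/4}.$$

This proves (10).

**The regret.** Fix a comparator $p^*\in\mathcal S$, and let $p_i'$ be its approximation in the current net $\mathcal N$. Given the history before stage $i$, the estimate $\hat r_i(p)$ has mean

$$\tilde r_i(p)=\langle p,\bar c_i\rangle-\phi_i(\Pi p)^2.$$

By (F4), $\mathbb E\max_{p\in\mathcal S}\hat r_i(p)^2\lesssim1$. The standard bound for exponential weights says that, within an epoch, the regret for the rewards $\hat r_i$ is at most

$$\sqrt n\log|\mathcal N|+\frac1{2\sqrt n}\sum_i\max_p\hat r_i(p)^2.$$

Both the weights and $p_i'$ are determined before stage $i$. Summing over epochs and taking expectations gives

$$\mathbb E\sum_i\big[\tilde r_i(p_i')-\tilde r_i(p^{(i)})\big]\lesssim\sqrt n. \tag{11}$$

For $p\in\mathcal S$, we have $\|\Pi p\|\le k$ and $p-\Pi p\in(k+1)\Xi$. Hence

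$$|\bar r_i(p)-\tilde r_i(p)|=|\phi_i(p)^2-\phi_i(\Pi p)^2|\le(k+1)^2\lambda_i. \tag{12}$$

Since $\|\Pi(p^*-p_i')\|\le k/n$, we also have

$$\tilde r_i(p^*)-\tilde r_i(p_i')\le\big\langle(I-\Pi)(p^*-p_i'),\ \bar c_i\big\rangle+3k^2/n. \tag{13}$$

The vector $(I-\Pi)(p^*-p_i')$ is constant within an epoch and lies in $2(k+1)\Xi$. Combining (10)–(13),

$$\mathbb E\sum_i\big[\bar r_i(p^*)-\bar r_i(p^{(i)})\big]\lesssim\sqrt n+\mathbb E\,\mathcal W\lesssim Kn^{3/4}.$$

Each experiment and each leftover round costs at most $4$. The regret is therefore

$$\lesssim n+\frac Tn\,Kn^{3/4}\lesssim(KT)^{4/5}.\qquad∎$$

### A.7 Proof of Corollary 4

For (i), the upper bound follows from Theorem 3 and $\mathcal R_d\le4T$. The lower bound is Theorem 2 with $\varrho=1/K$.

For (ii), sufficiency follows from Theorem 3 with any $\alpha<1/5$. For necessity, write $K=K(\mathcal S_N)$, suppose $K\ge\log N$, and take $T=2\lceil(K/\log N)^2\rceil$. Theorem 1 gives $\mathcal R_d(\mathcal S_N,T)\ge cT$. The assumed bound then forces $T^\alpha\le\mathrm{polylog}(N)$, and so $K\le\mathrm{polylog}(N)$. ∎
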